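# The Cost of a Release Schedule in Private Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A private learner on a stream may be asked for models on many windows of its data. We determine how the achievable accuracy depends on which windows are requested. For regularized empirical risk minimization with Lipschitz convex losses in any fixed dimension $d$, we find the minimax excess risk of *every* release schedule, up to polylogarithmic factors, under $\epsilon$-differential privacy over an infinite horizon. The answer is given by a Hausdorff content of the set of window endpoints. If all windows are requested, the optimal excess risk at length $w$ is $(\epsilon w)^{-\alpha_d}$, where $\alpha_d=2,\,1,\,5/6,\,3/4,\,13/18,\,7/10,\dots$ decreases to $2/3$. For $d\ge2$, leaving the window length open therefore costs a polynomial factor, although it is almost free for window sums.

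## 1 Introduction

Differential privacy (DP) limits what published results reveal about any one record. When models are retrained on a stream, the limit applies to all of them together, so every release draws on the same budget.

Watson et al. (2022) release regularized models forever at a constant privacy cost. They give separate algorithms for three patterns of windows: dyadic blocks, the growing history, and a sliding window of one fixed length. Other patterns are just as natural. An analyst may want several window lengths, or may want to choose the length afterwards. We call the set of requested windows a *schedule*, and ask what accuracy a given schedule permits.

For sums, the schedule hardly matters, since all window lengths can be served with polylogarithmic error (Bolot et al. 2013). For models it does matter. Different windows have different minimizers, so they probe a shared record's loss function at different places. The cost depends on how much independent information a convex function can hold at those places.

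**Our contributions.** In the section *The Cost of a Schedule* we define a critical radius $r_*$ from the geometry of the window endpoints. We prove that every private algorithm has excess risk at least $r_*^2$, up to logarithms. In *Optimal Model Release* we give an algorithm that attains this bound for every schedule, at all window scales simultaneously.

In *Sliding Windows of Many Lengths* we compute $r_*$ in two cases. The schedule of all windows gives the exponents above. A menu of $p$ evenly spaced lengths, for $d\ge2$ and moderate $p$, has the effect of dividing $\epsilon$ by $p^{1-2/(2^d-1)}$. In the plane this is $p^{1/3}$, whereas composition would charge $p$.

## 2 Related Work

For one dataset of size $w$ and fixed $d$, the optimal excess risk of strongly convex private empirical risk minimization (ERM) is $(\epsilon w)^{-2}$ up to logarithms (Bassily, Smith and Thakurta 2014). Kasiviswanathan, Nissim and Jin (2017) and Cummings et al. (2018) handle general losses on growing data by retraining. Watson et al. (2022) fine-tune between retrainings and bound the risk on the newest batch. They name accuracy on the whole dataset at every step as a limitation. We require accuracy on the whole of each requested window. We know of no earlier matching bounds for general schedules or for the schedule of all windows.

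Jain et al. (2023) prove polynomial gaps between batch and continual release, for problems whose dimension grows with the horizon. Our lower bound borrows their idea of using auxiliary records to pose successive questions about a secret block. We combine it with packing (Hardt and Talwar 2010) and with Frostman's lemma and the energy method (see Mattila 1995).

Our algorithm uses tree counters (Dwork et al. 2010; Chan, Shi and Song 2011), AboveThreshold (Dwork and Roth 2014), and individual privacy charging (Feldman and Zrnic 2021; Kaplan, Mansour and Stemmer 2021). It also adapts logarithmic rebuilding (Bentley and Saxe 1980) and the volume argument for barycentric spanners (Awerbuch and Kleinberg 2004). Muthukrishnan and Nikolov (2012) used multiscale packings for private range counting. Nikolov, Tang and Ullman (2026) and Nikolov and Tang (2026) answer online linear queries almost as well as offline factorizations, the latter with a layered scheme similar in spirit to our tiers. Their guarantees use approximate DP and depend on the size of the data universe.

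The analysis uses Macbeath regions (see Arya, da Fonseca and Mount 2023), the entropic construction of Bubeck and Eldan (2015), and the map $x\mapsto x+\nabla\Phi(x)$ of Minty (1962).

## 3 Preliminaries

**Empirical risk minimization.** Record $i$ is a convex $L$-Lipschitz loss $f_i:\mathbb R^d\to\mathbb R$. For a window $W=(s,t]$ of indices, let
$$\hat L_W(\theta)=\frac1{|W|}\sum_{i\in W}f_i(\theta)+\frac\lambda2|\theta|^2 .$$
Write $\theta_W^*$ for the minimizer and $\operatorname{exc}_W(\theta)=\hat L_W(\theta)-\hat L_W(\theta^*_W)$. We take $L=\lambda=1$. By rescaling, all risk bounds are multiplied by $L^2/\lambda$ in general. If $\hat L_W-\hat L_{W'}$ is $\kappa$-Lipschitz, strong convexity gives
$$|\theta^*_W-\theta^*_{W'}|\le\kappa,\qquad \operatorname{exc}_W(\theta)\le\operatorname{exc}_{W'}(\theta)+\kappa|\theta-\theta_W^*|.\tag{1}$$

**Definition 1 (Differential privacy).** An algorithm is $\epsilon$-DP if replacing one record changes the probability of any event concerning its entire output sequence by a factor of at most $e^\epsilon$.

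Throughout, $0<\epsilon\le1$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\log 2w$. The Euclidean unit ball is $\mathbb B$.

### 3.1 Problem description

A *schedule* is any public set of windows, possibly infinite. At time $t$ the algorithm must output a model $\hat\theta_W$ for each scheduled window $W$ ending at $t$.

We divide a schedule into *pieces*. For a power of two $w$ and an integer $k\ge0$, the piece $\mathcal P$ consists of the scheduled windows $(s,t]$ with
$$w\le t-s<2w,\qquad kw\le s<(k+1)w.$$
We call $w$ its scale and ignore empty pieces. The distance between two windows of a piece is $\max(|s-s'|,|t-t'|)/(2w)\le1$.

### 3.2 Basic approaches

One can round endpoints to multiples of $rw$ and train separately on each rounded window. Rounding costs $O(r^2)$ in excess risk. For the schedule of all windows, a piece needs $O(r^{-2})$ trainings, so composition adds $\tilde O((r^2\epsilon w)^{-2})$. The best $r$ gives $\tilde O((\epsilon w)^{-2/3})$. This leaves a polynomial gap to the batch lower bound $(\epsilon w)^{-2}$.

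## 4 The Cost of a Schedule

**Definition 2 (Critical radius).** A *shape* is a list of reals $1\le n_1\le\dots\le n_d$. Given $r\in(0,1]$, put $\ell_i=rn_i/n_1$ and
$$g(\Delta)=\prod_{i=1}^d\max\{1,\min\{n_i,\Delta/\ell_i\}\}.$$
The *content* $\mathcal H_g(\mathcal P)$ is the minimum of $\sum_{\mathcal U}g(\operatorname{diam}\mathcal U)$ over partitions of $\mathcal P$ into sets $\mathcal U$. Define
$$Q(r)=\sup_{\text{shapes}}\frac{\mathcal H_g(\mathcal P)}{n_1},\qquad r_*(\mathcal P)=\sup\{r\in(0,1]:Q(r)\ge\epsilon wr\}.$$

A shape describes a grid with $n_i$ cells of width $\ell_i$ along axis $i$. A Lipschitz convex function can store one bit in each cell, as a change of slope of order $1/n_1$. Windows within distance $\Delta$ have minimizers within $O(\Delta)$, so they reach about $g(\Delta)$ cells at most.

The function $Q$ is nonincreasing and $1\le Q\le|\mathcal P|$. Hence $r_*\ge1/w$. The supremum is unchanged if we require $n_1\le1/r$ and $\ell_d\le1$. Indeed, scaling a shape down until $n_1=1/r$, or capping $n_i$ at $n_1/r$, leaves $g$ unchanged on $[0,1]$.

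**Theorem 4.1.** *For every $\epsilon$-DP algorithm and every piece $\mathcal P$ of scale $w\ge4$, there are a stream and a window $W\in\mathcal P$ with*
$$\mathbb E\operatorname{exc}_W(\hat\theta_W)\gtrsim r_*(\mathcal P)^2/\log^2w .$$
*This holds even if the algorithm sees the whole stream in advance.*

All proofs are in the appendix.

## 5 Optimal Model Release

The algorithm minimizes each objective using private estimates of loss differences. Where the total loss is nearly affine, a new difference can be interpolated from earlier ones. Each record then pays only for its own interpolation residual.

### 5.1 An oracle for loss differences

Let $m$ be a large power of two and $J=1+\log_2m$. The oracle holds at most $m/(32d)$ convex 1-Lipschitz losses and answers at most $m$ adaptive queries.

A query is a point $z=(x,y)\in m^{-2}\mathbb Z^{2d}$ with $|z|\le m$ and $|x-y|\le1$, together with an *entry level* in $\{0,\dots,J-1\}$. It asks for $\sum_i\psi_i(z)$, where $\psi_i(z)=f_i(y)-f_i(x)$. Define
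$$\delta_f(x;u)=f(x+u)+f(x-u)-2f(x),\qquad \delta_i(z;(u,u'))=\delta_{f_i}(x;u)+\delta_{f_i}(y;u').$$
These are nonnegative, and are even and convex in the increment. Given $\tau_0$, set
$$\tau_j=2^j\tau_0,\qquad \sigma=\tau_0/(C_0J),\qquad B=\epsilon\sigma/(8J^3),$$
where $C_0$ is a large constant. Let $R$ be the least power of two above $24dm$.

Records are held in *groups*. Each member has an account that starts at zero. It is *evicted* from the group as soon as its payments reach $B$. Nonmembers contribute zero to every sum. Unspecified choices below follow fixed public rules.

**Algorithm 1: Scan$(c,\tau)$**

1. Replace each $c_i$ by $\min(c_i,B)$. Draw independent Laplace variables $Z_0,Z_1,\dots$ of scale $\sigma$.
2. Publish the first $k$ with $\sum_{i\le k}c_i+Z_k\ge\tau+Z_0$. If there is none, publish *pass*.
3. Each record $i\le k$ pays $c_i$. On a pass, every record pays $c_i$.

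**Algorithm 2: FindCell$(z,\tau)$**

1. For $\rho=R,R/2,\dots,2$, scan $c_i=\sum_{k\le2d}\delta_i(z;\rho e_k)/\rho$ against $\tau$. At the first pass, stop and set $U=\{\rho e_k\}_k$. If none passes, set $\rho=1$ and $U=\{e_k/m\}_k$.
2. Write $P=\operatorname{conv}(U\cup-U)$. If $\rho<R$, repeat the following round until it produces no pass.
   - Choose a $\frac12$-net of $\partial(3P)$ in the norm $\|\cdot\|_P$, with at most $13^{2d}$ points.
   - For its points $u$ with $|u|\le R$, scan $c_i=\delta_i(z;u)/\rho$ against $\tau$ until one passes. Add that point to $U$ and update $P$.
3. Return the *cell* $z+P/2$.

**Algorithm 3: One group's answer to $z$ at entry level $j_0$**

1. For $j=j_0,\dots,J-1$:
   - Look for a level-$j$ cell that contains $z$ and level-$j$ *anchors* $z_l$ with $z=\sum_l a_lz_l$, $\sum_l a_l=1$ and $\sum_l|a_l|\le1+1/J$. If there is one, $z$ is *resolved at level $j$* and the loop ends.
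   - Otherwise make $z$ a level-$j$ anchor, and store FindCell$(z,\tau_j)$ as a level-$j$ cell.
2. If $z$ is unresolved, resolve it at level $J$ with the empty combination.
3. The residual of record $i$ is $\psi_i(z)-\sum_la_l\psi_i(z_l)$. If $z$ was resolved above level $j_0$, each member pays its absolute residual, and a *counter* for $z$ is opened.
4. Update all counters. A counter tracks the sum of its residuals over the current members. For each completed dyadic interval of query times, it publishes the change of that sum plus Laplace noise of scale $\sigma$. The sum is taken to be zero before opening.
5. Return $\mathrm{Est}(z)=\sum_la_l\mathrm{Est}(z_l)+\mathrm{counter}(z)$, computed recursively from current counter values. A missing counter counts as zero.

Evicted records move through *tiers* $0,\dots,J-1$. All records enter tier 0 at query 1. At query $t$, each tier has one live group for each dyadic interval in the binary decomposition of $(0,t]$. The group for the interval ending at $t$ is started afresh. Its members are the records that entered the tier during that interval and have not been evicted from the tier.

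Tiers are processed in order, and an evicted record enters the next tier during the same query. A record evicted from the last tier is dropped. The oracle returns the sum of the answers of all live groups.

**Definition 3 (Cheap queries).** A set of queries is *$\tau$-flat* for a set $S$ of records if there is a power of two $1\le\rho\le R$ such that all $z,z'$ in the set satisfy
$$\sum_{i\in S}\delta_i(z;12(z'-z))\le\frac{\tau\rho}2,\qquad\text{and, if }\rho>1,\qquad\sum_{i\in S}\sum_{k\le 2d}\delta_i(z;\rho e_k)\le\frac{\tau\rho}2 .$$
A sequence of queries is *$V$-cheap* if, whenever $\tau_j\le16d|S|$, the queries of entry level at most $j$ split into at most $V|S|/\tau_j$ sets that are $\tau_j$-flat for $S$.

### 5.2 Release algorithm

Fix a piece of scale $w$. Let $m\asymp w^4$, with a large implied constant. Put $T=J^{C_1}$, $\epsilon'=\epsilon/(C_1J^4)$ and $\Lambda=J^{C_2}$, where $C_1$ is large and $C_2$ is large in terms of $C_1$.

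We use the radii $r=\frac12,\frac14,\dots$ that are at least $\Lambda r_*$. For each radius and each dyadic block of indices in $(kw,(k+3)w]$, we keep an oracle for the losses $x\mapsto f_i(rx)/r$ of that block. It has privacy parameter $\epsilon'$ and $\tau_0=wr/T$.

For an interval $I$ shorter than $w$, define $\hat L_I$ with divisor $w$ in place of $|I|$. Adding or removing a record then changes $\hat L_I$ by a $(2/w)$-Lipschitz function.

**Algorithm 4: Release for a window $W$**

Start with the model $0$. For each radius $r$ in decreasing order, set $q=wr$ and round the endpoints of $W$ down to multiples of $q$, obtaining $I$. If $(I,r)$ has been treated before, reuse its model. Otherwise do the following.

1. Let $x_0$ be the model from radius $2r$, divided by $r$ and rounded to $m^{-1}\mathbb Z^d$. Define
$$G_I(x)=\frac{\max(w,|I|)}r\,\hat L_I(rx),\qquad\varphi(x)=G_I(x)-G_I(x_0)+80q .$$
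2. Minimize $\varphi$ over $x_0+[-7,7]^d$ by nested ternary search, with $O(J)$ rounds per coordinate. The new model is $r$ times the result.
3. To evaluate $\varphi(x)$ during the search, round $x$ to $m^{-1}\mathbb Z^d$ and start with $j=J-1$. Write $\Gamma_j=80\cdot2^jq=80T\tau_j$.
   - Cut the segment from $x_0$ to $x$ at $O(J)$ parameters $t_0<\dots<t_l$ in $m^{-1}\mathbb Z$. Require $t_0,1-t_l=O(1/m)$ and $t_{k+1}-t_k\le\min(t_k,1-t_k)/(16d)$.
   - Send each pair of consecutive cut points, at entry level $j$, to the oracles of the $O(J)$ dyadic blocks that make up $I$. Estimate $\varphi(x)$ by adding the answers and the known terms.
   - If $j>0$ and the estimate is at most $\Gamma_j/4$, decrease $j$ by one and repeat. Otherwise return the estimate.

Release the last model.

Step 3 requests high accuracy only at nearly optimal points. Call a query $(x,y)$ of entry level $j$ for $I$ *admissible* if $x$ is within $15\sqrt d$ of the minimizer of $G_I$, and
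$$G_I-\min G_I\le\Gamma_j\quad\text{at }x\text{ and at }x\pm16(y-x).$$

**Privacy and Utility Guarantees.**

**Theorem 5.1.** *Let $V\ge1$ and $\tau_0\ge VJ^C/\epsilon$, for a sufficiently large constant $C$. Replacing one record changes the likelihood of any oracle transcript by a factor of at most $e^\epsilon$. With probability at least $1-1/m$, the following holds for every $t$: if the first $t$ queries are $V$-cheap, then the $t$-th answer has error $O(J^4\tau_j)$, where $j$ is its entry level.*

The next theorem connects the oracle to the schedule.

**Theorem 5.2.** *Fix one oracle of Algorithm 4, at radius $r$. Any sequence of admissible queries to it, with $\tilde O(1)$ queries per rounded interval, is $\tilde O(Q(r))$-cheap.*

**Theorem 5.3.** *For every schedule, Algorithm 4 is $\epsilon$-DP over the infinite horizon. For every stream, every piece $\mathcal P$ and every $W\in\mathcal P$,*
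$$\mathbb E\operatorname{exc}_W(\hat\theta_W)=\tilde O\big(r_*(\mathcal P)^2\big).$$

By Theorems 4.1 and 5.3, the minimax excess risk of every piece is $\tilde\Theta(r_*^2)$.

## 6 Sliding Windows of Many Lengths

Assume $\epsilon w\ge1$. If $d=1$, then $g\le n_1$ and $Q=1$, so every schedule has the batch rate $(\epsilon w)^{-2}$. In any dimension, so does the multi-resolution schedule of Watson et al., whose pieces have bounded size. Now let $d\ge2$.

**Theorem 6.1.** *Let $A=2^{d/2}$ for even $d$ and $A=\frac43\,2^{(d-1)/2}$ for odd $d$. For the schedule of all windows, the minimax excess risk at scale $w$ is*
$$\tilde\Theta\big((\epsilon w)^{-\alpha_d}\big),\qquad\alpha_d=\frac{2(A-1)}{3A-4}.$$

| $d$ | 2 | 3 | 4 | 5 | 6 | limit |
|---|---|---|---|---|---|---|
| $\alpha_d$ | 1 | 5/6 | 3/4 | 13/18 | 7/10 | 2/3 |

**Theorem 6.2.** *Let $1\le p\le(\epsilon w)^{1/5}$. Suppose that the $p$ lengths $w+\lfloor jw/p\rfloor$, $0\le j<p$, are released at every time. Then the minimax excess risk is*
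$$\tilde\Theta\left(\left(\frac{p^{\,1-2/(2^d-1)}}{\epsilon w}\right)^{1+1/(2^{d+1}-3)}\right).$$

A bounded menu has exponent above 1, while $\alpha_d\le1$. Serving all lengths is thus polynomially more costly than serving a few. Since $\alpha_d>2/3$, Algorithm 4 also improves polynomially on separate training in every fixed dimension.

## 7 Conclusion

The accuracy available for a release schedule is determined, up to logarithms, by how its window endpoints cluster across scales. The same content bounds the information that a hard stream can expose and the number of measurements that the algorithm needs.

**Limitations.** The powers of the logarithm grow with $d$, and the algorithm is not intended to be practical. The rates are worst case over Lipschitz convex losses, so particular losses may be easier. The schedule must be public. We do not determine the rates under approximate DP.

## A Proofs

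### A.1 Relevant Results

**Lemma A.1.** *Let $\pi$ be a log-concave density on $\mathbb R^d$.*

- *(a) (Bubeck and Eldan 2015, Lemma 2.) Every centered one-dimensional marginal $X$ has $\mathbb EX^3\le2(\mathbb EX^2)^{3/2}$.*
- *(b) (Lovász and Vempala 2007, Theorem 5.14.) If $\pi$ has mean zero and identity covariance, then $\pi(v)\asymp1$ for $|v|\le1/9$.*
- *(c) (Brascamp and Lieb 1976.) If $-\log\pi(v)-|v|^2/(2m^2)$ is convex, then the covariance is at most $m^2I$.*

**Lemma A.2** (Nesterov and Nemirovski 1994, Chapter 2). *Call a smooth function $\Phi$ with positive definite Hessian self-concordant if $|D^3\Phi[u,u,u]|\le2(D^2\Phi[u,u])^{3/2}$. The Legendre transform of a self-concordant function on $\mathbb R^d$ is self-concordant. If $\Phi$ is self-concordant on $\mathbb R^d$ and $u^\top\nabla^2\Phi(x)u\le\frac14$, then*
$$\tfrac14\nabla^2\Phi(x)\preceq\nabla^2\Phi(x+u)\preceq4\nabla^2\Phi(x).$$

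**Lemma A.3** (Motzkin and Straus 1965). *A graph with nonnegative vertex weights $\mu$, not all zero, has an independent set of size at least $(\sum_v\mu_v)^2/\sum\mu_v\mu_{v'}$. The last sum is over ordered pairs of equal or adjacent vertices.*

### A.2 Proof of Theorem 4.1

We use random linear losses to send the minimizers of many windows to separate places. A secret loss then stores a bit at each place.

Choose $r\ge\max(r_*/2,1/w)$ with $Q(r)\ge\epsilon wr$. Choose a shape with $n_1\le1/r$ that attains at least half of $Q(r)$. Split $\mathcal P$ according to which half of $[kw,(k+1)w)$ contains $s$. Content is subadditive, so one part $\mathcal P'$ has content at least $\epsilon wrn_1/4$. All its windows contain a common *core* $(s_0,t_0]$ of length $w/2$.

Put $\eta=c/\log w$ for a small constant $c$, and
$$\nu=\eta wrn_1,\qquad h=\frac{\eta r}{11dn_1}.$$

**A measure on windows.** Place the endpoint pairs in a quadtree. Give a square of side $2w\Delta$ the capacity $g(\Delta)$. Every cut separating the root from $\mathcal P'$ has capacity at least the content. By max-flow min-cut, there is a measure $\mu$ on $\mathcal P'$ that respects all capacities and has mass $M\ge\epsilon wrn_1/4$.

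Since $g(2\Delta)\le2^dg(\Delta)$ and $g=1$ on $[0,1/w]$, every ball of radius $\Delta$ has measure $O(g(\Delta))$. Summing over dyadic annuli gives
$$\sum_{W,W'}\frac{\mu_W\mu_{W'}}{g(\operatorname{dist}(W,W'))}\lesssim M\log w.\tag{2}$$

**Random steering.** Let $b_i=\min(n_i\ell_i,1)$. For each power of two $\beta\in[1/(4w),b_i]$, take independent uniform values in $[0,\beta]$ at the times $2w\beta\mathbb Z$ and interpolate linearly. Let $\Xi_i^+$ be the sum of these functions, and let $\Xi_i^-$ be an independent copy. Use independent randomness for each $i$. These functions take values in $[0,2b_i]$ and are $O(\log w/w)$-Lipschitz.

For $W=(s,t]$, define
$$\zeta_i(W)=c_i(W)\,\frac{\Xi_i^-(s)+\Xi_i^+(t)}{\ell_i},\qquad c_i(W)=\frac w{|W|+2\nu h/(\eta\ell_i)^2}.$$
As $3\nu h/(\eta r)^2\le w$, we have $c_i(W)\in[1/3,1]$ and $\zeta_i(W)\in[0,4n_i]$.

Let $W,W'$ have distance $\Delta>0$, attained, say, at their right endpoints $t,t'$. Take the largest available $\beta\le\min(\Delta/2,b_i)$. The interpolation node nearest $t$ has weight at least $1/2$ at $t$ and weight zero at $t'$. Conditioned on all other variables, $\zeta_i(W)-\zeta_i(W')$ is therefore uniform on an interval of length at least $\beta/(6\ell_i)$. Multiplying over coordinates,
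$$\Pr\big[\|\zeta(W)-\zeta(W')\|_\infty\le1\big]\lesssim1/g(\Delta).$$
By (2) and Lemma A.3, we can fix the random functions and choose $N\gtrsim M/\log w$ windows whose points $\zeta(W)$ are pairwise more than 1 apart in $\|\cdot\|_\infty$. If $c$ is small, then $\nu\epsilon\le N/20$.

**The stream.** Fix a smooth $\chi$ supported in $(-\frac12,\frac12)^d$ with $|\nabla\chi|\le1$, $\|\nabla^2\chi\|\le1$ and $\nabla\chi(0)=c_0e_1$, where $c_0>0$. Let $H_a(v)=v^2$ for $|v|\le a$, and $H_a(v)=2a|v|-a^2$ otherwise. For signs $\xi_W$ indexed by the chosen windows, define
$$f_\xi(\theta)=h\Big[\sum_iH_{5n_i}(v_i)+\sum_W\xi_W\,\chi(v-\zeta(W))\Big],\qquad v_i=\frac{\theta_i}{\eta\ell_i}.$$
The bumps have disjoint supports inside the quadratic region. So $f_\xi$ is convex and its gradient is $3h/(\eta r)^2$-Lipschitz. Each partial derivative has size at most $11hn_i/(\eta\ell_i)=1/d$, so $f_\xi$ is 1-Lipschitz.

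Put $\lceil\nu\rceil\le w/4$ copies of $(\nu/\lceil\nu\rceil)f_\xi$ in the core. Make all other losses linear and independent of $\xi$, with gradients that sum over each $(s,t]\in\mathcal P'$ to
$$-w\eta\,(\Xi^-(s)+\Xi^+(t)).$$
To achieve this, use increments of $\Xi^\pm$ outside the core, and spread the value at $(s_0,t_0]$ over $w/4$ core records. All these gradients have norm at most 1 if $c$ is small.

**Decoding.** For a chosen $W$, let $\theta^\circ$ be the point with $v=\zeta(W)$. The definition of $c_i(W)$ cancels every term of the gradient there except the bump, so
$$\nabla\hat L_W(\theta^\circ)=\xi_Wa\,e_1,\qquad a=\frac{c_0\nu h}{\eta r|W|}\gtrsim\eta r .$$
The objective is 2-smooth, so co-coercivity gives $\xi_W(\theta^\circ-\theta_W^*)_1\ge a/2$. Decode $\xi_W$ as the sign of $(\theta^\circ-\hat\theta_W)_1$. A wrong sign forces excess risk at least $a^2/8$.

Suppose that, for every $\xi$, each sign is decoded with error probability at most $1/5$. If $\nu<1$, the streams differ in one record, and this contradicts $e^\epsilon<4$. If $\nu\ge1$, take $\xi$ uniform. Fano's inequality, applied to each sign, shows that the output carries at least $0.19N$ nats about $\xi$. Group privacy bounds this information by $\lceil\nu\rceil\epsilon\le N/10$, again a contradiction.

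Thus some $\xi$ and $W$ have expected excess risk $\gtrsim\eta^2r^2$. ∎

### A.3 Proof of Theorem 5.1

**Privacy.** Fix a transcript, including all scan outcomes and counter publications. A record's memberships, payments and contributions are determined by the transcript and its own loss. Compare $f_i$ with the zero loss, which contributes zero everywhere.

A scan that stops before $i$ has the same likelihood in both cases. For any other outcome, shift $Z_0$ by $c_i$ in one direction of the comparison. In the other direction, shift the noise at the stopping index, if there is one. The likelihood thus changes by a factor of at most $e^{c_i/\sigma}$.

A residual has size at most $3\le B$. It changes its counter at most twice, and each change enters at most $J$ noisy sums. So in all cases the log-likelihood changes by at most $2J/\sigma$ per unit paid.

A record pays less than $2B$ per group, and joins at most $J$ groups in each of $J$ tiers. The total is at most $4BJ^3/\sigma=\epsilon/2$. Comparing two losses through the zero loss gives $\epsilon$.

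**The good event.** When FindCell adds $u$, the new polytope contains $\frac23u+\frac13P$, which is disjoint from $P$. Its volume grows by a constant factor, and it stays in the ball of radius $R$. Hence each call makes $O(J)$ scans and has $|U|=O(J)$.

The oracle therefore uses $m^{O(1)}$ Laplace variables. With probability at least $1-1/m$, all have size below $\tau_0/12$. Assume this from now on. A scan against $\tau\ge\tau_0$ then has three properties.

- It passes if $\sum c_i\le5\tau/6$.
- After a pass, the untruncated sum over surviving members is at most $7\tau/6$, because truncated members are evicted.
- Its payments total at most $7\tau/6+B\le3\tau$.

**Residuals are small.** Consider a cell $z^\circ+P/2$ with $z^\circ=(x^\circ,y^\circ)$, and put $D_i=\max_{u\in U}\delta_i(z^\circ;u)$. Let $A$ and $A'$ be affine supports of $f_i$ at $x^\circ$ and $y^\circ$. For $(x,y)\in z^\circ+P$, both $(f_i-A)(x)$ and $(f_i-A')(y)$ lie in $[0,D_i]$.

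We claim that, on the queries in the cell, $\psi_i$ is within $2\sqrt dD_i/\rho$ of an affine function. If $\rho\le2\sqrt d$, use $A'(y)-A(x)$. Otherwise put $s=\rho/(2\sqrt d)>1$. The points $(x\pm s(y-x),y)$ lie in $z^\circ+P$. By convexity, $|(f_i-A)(y)-(f_i-A)(x)|\le D_i/s$, so $A(y)-A(x)$ works.

Over surviving members, $\sum_iD_i/\rho\le\frac76\tau|U|$. A query resolved at level $j<J$ thus has total absolute residual $O(J\tau_j)$.

**Cells contain flat sets.** Fix a group with initial members $S$. Let $z,z'$ lie in a set that is $\tau$-flat for $S$. FindCell$(z,\tau)$ selects a $\rho$ at least as large as the one in Definition 3. If $\rho=R$, its cell contains all queries.

Otherwise, suppose $z'\notin z+P/2$ at termination. Shrink $12(z'-z)$ to a vector $v$ with $\|v\|_P=6$. The last net contains a point $u=(v+v')/2$ with $v'\in P$, and $|u|\le R$. By convexity, its scan has total at most $\frac12(\frac12+\frac76)\tau=\frac56\tau$. That scan would have passed, a contradiction.

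**Few anchors.** The cell of the first level-$j$ anchor in a $\tau_j$-flat set contains the whole set. Lift the anchors in that set to the integer vectors $m^2(z,1)$. Each new vector $v$ lies outside $(1+1/J)K$, where $K$ is the symmetric convex hull of the earlier ones.

If the span does not grow, put $s=1/(4J)$. The new hull contains $(1-s)v+sK$, which is disjoint from $K$. So the volume within the span grows by a factor of at least $1+(4J)^{-2d-1}$. This volume lies between a positive constant and $m^{O(1)}$, and the span grows at most $2d+1$ times. Each flat set thus has $J^{O(1)}$ anchors.

**Few evictions.** Suppose the first $t$ queries are $V$-cheap. Assign the payments for a counter to the last level at which its query became an anchor.

If $\tau_j\le16d|S|$, then $j+1<J$. There are at most $J^{O(1)}V|S|/\tau_j$ level-$j$ anchors, and each accounts for payments $O(J\tau_j)$.

If $\tau_j>16d|S|$, the first scan of FindCell has total at most $4d|S|$ and passes. Its cell contains all queries. There are then $J^{O(1)}$ anchors, and each accounts for payments $O(|S|)$.

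Total payments in the group are therefore at most $J^{O(1)}V|S|$. For large $C$ this is at most $B|S|/(2J)$, so the group evicts at most $|S|/(2J)$ records. Each record joins at most $J$ groups of a tier, so each tier evicts at most half of its entrants. No record leaves the last tier. After query $t$, every record belongs to exactly one live group.

**Error.** Each counter has error at most $J\tau_0$. A level-$j$ anchor is resolved above level $j$ and has a counter. The recursion for $\mathrm{Est}$ thus has depth at most $J+1$, with amplification $1+1/J$ per step, and accumulates noise $O(J^2\tau_0)$.

The only residual that can be omitted is that of the query itself, at its entry level $j$. It is $O(J\tau_j)$. Summing over at most $J^2$ live groups gives the result. ∎

### A.4 Proof of Theorem 5.2

Let $F$ be convex and 1-Lipschitz. Its Macbeath regions $M(x,h)=\{u:\delta_F(x;u)\le h\}$ are convex and symmetric. They satisfy
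$$M(x,ah)\subseteq aM(x,h)\ \ (a\ge1),\qquad M(x,h)\subseteq4M(x+v,h)\ \ \big(v\in\tfrac12M(x,h)\big).\tag{3}$$
The first inclusion follows from convexity. For the second, take $u\in\frac12M(x,h)$ and subtract an affine support at $x$. This gives $\delta_F(x+v;u)\le\delta_F(x;v+u)+\delta_F(x;v-u)\le2h$. Now halve $u$.

**Lemma A.4.** *For $1/m\le h\le m$, there is a self-concordant $\Phi$ on $\mathbb R^d$ whose ellipsoids $E_h(x)=\{u:u^\top\nabla^2\Phi(x)u\le1\}$ have the following properties.*

1. *Their semi-axes lie in $[h/2,m]$.*
2. *$c_1E_h(x)\subseteq M(x,h)$ for a constant $0<c_1\le1$.*
3. *For $|x|\le m$, we have $|h\nabla\Phi(x)|\le2$ and $|\Phi(x)-F(x)/h|=O(J)$.*

*Proof.* Consider the densities
$$\pi_\gamma(v)=\exp\big(\langle\gamma,v\rangle-F(v)/h-|v|^2/(2m^2)-\Psi(\gamma)\big).$$
Their mean is $x=\nabla\Psi(\gamma)$ and their covariance is $\Sigma=\nabla^2\Psi(\gamma)$. Integration by parts gives $|\gamma-x/m^2|\le1/h$. So $\nabla\Psi$ is proper, and is a diffeomorphism of $\mathbb R^d$.

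Let $\Phi$ be the Legendre transform of $\Psi$. It is self-concordant by Lemmas A.1(a) and A.2. It satisfies $\nabla\Phi(x)=\gamma$ and $E_h(x)=\Sigma^{1/2}\mathbb B$.

The standard deviation $s$ in any direction is at most $m$ by Lemma A.1(c). Another integration by parts gives $1\le s/h+s^2/m^2\le2s/h$. This proves property 1.

By Lemma A.1(b), $\log\pi_\gamma=-\frac12\log\det\Sigma+O(1)$ on $x+E_h(x)/9$. Hence $\delta_F(x;u)=O(h)$ for $u\in E_h(x)/9$, and (3) gives property 2. Property 3 follows from the bound on $\gamma$ and the identity
$$\Phi(x)=F(x)/h+|x|^2/(2m^2)+\log\pi_\gamma(x).\qquad∎$$

Fix $j$ and $S$ with $b=\tau_j/(16d|S|)\le1$. Note that $b\ge1/m$. Let $F$ be the average of the rescaled losses in $S$. We must split the queries of entry level at most $j$ into $\tilde O(Q(r)/b)$ flat sets.

**Types.** For a query $(x,y)$, let $\rho\ge1$ be the least power of two for which the shortest semi-axis of $E_{b\rho}(x)$ is at most $8\rho/c_1$. Then $\rho\le m$. Put $h=b\rho$. By minimality,
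$$\rho>1\quad\Longrightarrow\quad4\rho\mathbb B\subseteq M(x,h).\tag{4}$$
Round the semi-axes of $E(x)=E_h(x)$ down to powers of two $u_1\le\dots\le u_d$. There are $O(J^{d+1})$ types $(\rho,u_1,\dots,u_d)$, so it suffices to treat one.

Associate with this type the shape $n_1=1/b$ and $n_i=\max(u_i/h,1/b)$ for $i\ge2$. For every $i$ we have
$$u_i/h\lesssim n_i,\qquad 1\le\ell_i/r\le\max(u_i,1).\tag{5}$$
Partition $\mathcal P$ so that $\sum_{\mathcal U}g(\operatorname{diam}\mathcal U)\le Q(r)/b$. Assign each query to a part containing a window that rounds to its interval.

Fix a part $\mathcal U$ and put $D=\max(1,\operatorname{diam}\mathcal U/r)$, so that $g(Dr)=g(\operatorname{diam}\mathcal U)$. By (1) and admissibility, the points $x$ of its queries lie in a ball of radius $O(D)$. It remains to split these queries into $\tilde O(g(Dr))$ flat sets.

**Three packing bounds.** For a small constant $\eta$, choose a maximal set of these points $x$ such that the ellipsoids $x+\eta E(x)$ are disjoint. Let $N$ be its size. The sets $U_x=x+\eta(E(x)\cap D\mathbb B)$ are disjoint and have volume $\gtrsim\prod_i\min(u_i,D)$. By Lemma A.2, the eigenvalues of $\nabla^2\Phi$ on $U_x$ are comparable to the numbers $u_i^{-2}$.

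First, the windows of $\mathcal U$ round to $O(D^2)$ intervals. Hence
$$N=\tilde O(D^2).\tag{6}$$

Second, the map $v\mapsto v+Dh\nabla\Phi(v)$ is injective and sends all the sets $U_x$ into one ball of radius $O(D)$. Its Jacobian on these sets is $\gtrsim\prod_i(1+Dh/u_i^2)$. Comparing volumes gives
$$N\lesssim\prod_i\max\{1,\min\{u_i/h,D/u_i\}\}.\tag{7}$$

Third, we claim that if $u_1<1$, then
$$N\le\tilde O(D)\prod_{i\ge2}\max\{1,D/u_i\}.\tag{8}$$
This is where near-optimality of the queries is needed. Let $I^\circ$ be the interval of one query in the part, so that $S\subseteq I^\circ$. Split the zero subgradient of $G_{I^\circ}$ at its minimizer among its summands. This gives an affine function $A$ with
$$0\le|S|(F-A)\le G_{I^\circ}-\min G_{I^\circ}\quad\text{on }\mathbb R^d.$$
By (1) and admissibility, the right side is $O(\Gamma_j+D^2wr)=O(TD^2\tau_j)$ at every query point $x$ of the part. For $u\in M(x,h)$ we have $(F-A)(x+u)\le2(F-A)(x)+h$. So all the $U_x$ lie in a convex set $\Omega$ of diameter $O(D)$ on which $F-A=O(TD^2h)$. By Lemma A.4, the oscillation of $\Phi-A/h$ on $\Omega$ is at most some $\omega\asymp TD^2+J$.

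Restrict this function to a chord of $\Omega$, and call the restriction $\phi$. Let $t$ be at most a quarter of the chord's length. On the portion at distance between $t$ and $2t$ from an endpoint, convexity gives $\int\phi''\le2\omega/t$. Cauchy–Schwarz then gives $\int\sqrt{\phi''}\le\sqrt{2\omega}$. End portions of length at most $h$ contribute $O(1)$, since $\sqrt{\phi''}\le2/h$. The whole chord thus contributes $O(J\sqrt\omega)=\tilde O(D)$.

Integrating over chords parallel to each axis,
$$\int_\Omega\sum_k\sqrt{\partial_k^2\Phi}=\tilde O(D^d).$$
On $U_x$ the integrand is $\gtrsim1/u_1$. Each $U_x$ therefore contributes $\gtrsim\prod_{i\ge2}\min(u_i,D)$, which proves (8).

**Comparison with $g$.** Call an index $i$ *thin* if $u_i<1$. For a thin index, the factor of $g(Dr)$ is $\min(1/b,D)$. For any other index, (5) shows that the factor in (7) is at most a constant times the factor of $g(Dr)$. There are three cases.

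- If no index is thin, or if $D\ge1/b$, use (7). A thin index has $u_i/h\le1/b$.
- If $D<1/b$ and at least two indices are thin, then $g(Dr)\ge D^2$. Use (6).
- If $D<1/b$ and only index 1 is thin, use (8). For $i\ge2$ we have $D/u_i\le\min(n_i,Dr/\ell_i)$.

In every case $N=\tilde O(g(Dr))$.

**From the packing to flat sets.** Assign each query $(x,y)$ to a packed ellipsoid that meets $x+\eta E(x)$. This gives $N$ bundles. By Lemma A.2, the ellipsoids within a bundle agree up to constant factors. For small $\eta$, any two queries in a bundle therefore satisfy $x'-x\in\frac14M(x,h)$.

Admissibility gives $|S|\,\delta_F(x;16(y-x))\le2\Gamma_j$. Hence $16(y-x)\in M(x,T'h)$ for some $T'\asymp T$. Fix a point $x^\circ$ of the bundle and let $M^\circ=M(x^\circ,T'h)$. By (3), every query in the bundle has $x,y\in x^\circ+\frac12M^\circ$. Applying (3) again,
$$M^\circ\subseteq4T'M(x,h)\cap4T'M(y,h).$$
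Cover the points $x,y$ of the bundle by $O(T')^d$ translates of $M^\circ/(96T')$. Classify its queries by the translates that contain $x$ and $y$. Within a class, $12(x'-x)\in M(x,h)$ and $12(y'-y)\in M(y,h)$.

If $\rho>1$, then (3), (4) and $|y-x|\le1$ also give $\rho\mathbb B\subseteq M(x,h)\cap M(y,h)$. Both sums in Definition 3 are thus at most $2d|S|h\le\tau_j\rho/2$. Each bundle splits into $\tilde O(1)$ flat sets, as required. ∎

### A.5 Proof of Theorem 5.3

Every radius in use satisfies
$$Q(r)\le Q(2r_*)<2\epsilon wr_*\le2\epsilon wr/\Lambda .$$
For large $C_2$, the value $\tau_0=wr/T$ therefore meets the hypothesis of Theorem 5.1, with privacy parameter $\epsilon'$ and the $V$ of Theorem 5.2.

**Privacy.** At scale $w$, a record is used by at most three pieces, and by $O(J^2)$ oracles in each. The likelihood bounds of Theorem 5.1 hold for each fixed transcript, so they multiply under any interleaving of queries. The loss at scale $w$ is $O(\epsilon/(C_1J^2))$. Since $J\ge1+\log_2w$, the sum over all scales is at most $\epsilon$ for large $C_1$.

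**The good event.** A piece has $O(wJ)$ oracles, each receiving $\tilde O(w^2)\le m$ queries. With probability $1-O(w^{-2})$, the conclusion of Theorem 5.1 holds for all of them. On this event we prove three statements together, by induction over the execution:

- every query is admissible;
- every answer has the error stated in Theorem 5.1;
- the model for $(I,r)$ has $\operatorname{exc}_I\le r^2/2$.

The first statement implies the second by Theorem 5.2. The third holds for the initial model $0$, with $r=1$.

**Starting point.** The rounded intervals at radii $r$ and $2r$ differ in at most $2q$ records. By (1), the previous model is within $6r$ of $\theta^*_I$ and has $\operatorname{exc}_I\le26r^2$. So the search cube contains the minimizer, and $G_I(x_0)-\min G_I\le79q$ after rounding. It follows that
$$\varphi\ge q+G_I-\min G_I,\qquad\min\varphi\le80q .$$
Also, $\varphi$ is $O(w)$-Lipschitz on the cube.

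**Evaluations.** Step 3 maintains $\varphi(x)\le\Gamma_j$, which is true at $j=J-1$. While this holds, $G_I-\min G_I\le\Gamma_j$ on the whole segment from $x_0$ to $x$. The spacing of the cut points then makes all queries admissible.

Rounding and the omitted ends of the segment cost $O(w/m)$. The estimate thus has error $O(J^6\tau_j)=O(J^6/T)\,\Gamma_j\le\Gamma_j/8$. An estimate of at most $\Gamma_j/4$ implies $\varphi(x)\le\Gamma_{j-1}$, which maintains the invariant. On return we have $\varphi(x)\ge\Gamma_j/80$. So every evaluation has relative error at most some $\beta\asymp J^6/T$.

**Search.** Consider one coordinate, with trisection points $a<a'$. If the estimate at $a$ is at least the estimate at $a'$, the search discards the left third. The other case is symmetric. By convexity, on the discarded third
$$\varphi\ge\min\{\varphi(a),\,2\varphi(a)-\varphi(a')\}\ge(1-O(\beta))\,\varphi(a).$$
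The point $a$ is retained, so a round raises the minimum by a factor of at most $1+O(\beta)$. After $O(J)$ rounds the interval has length at most $m^{-2}$. Since $\varphi\ge1$ is $O(w)$-Lipschitz, any remaining point is optimal up to a factor $1+O(J\beta)$.

Partial minima of $\varphi$ are again convex, $O(w)$-Lipschitz and at least 1. An inner search, followed by one evaluation, thus serves as the evaluator for the next coordinate. After $d$ nestings the factor is $1+O(J^d\beta)$, which is at most $1+1/160$ for large $C_1$. The result has $G_I-\min G_I\le q/2$, and hence $\operatorname{exc}_I\le r^2/2$. This completes the induction.

**Output.** The last radius is at most $2\Lambda r_*$, counting $r=1$ if no radius is used. The window $W$ differs from its last rounding in at most $2wr$ records, so (1) gives $\operatorname{exc}_W=O(\Lambda^2r_*^2)$.

On every execution the model moves by $O(r)$ at radius $r$, so its norm is $O(1)$. The failure event therefore adds $O(w^{-2})=O(r_*^2)$ to the expectation. ∎

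### A.6 Proof of Theorems 6.1 and 6.2

Put $N(\Delta)=\Delta^{-2}$ for the schedule of all windows, and $N(\Delta)=\Delta^{-1}\min(p,1/\Delta)$ for the menu. For $1/w\le\Delta\le1$, a piece splits into $O(N(\Delta))$ sets of diameter at most $\Delta$. Conversely, any such set holds an $O(1/N(\Delta))$ fraction of the piece. Since $g=1$ on $[0,r]$, for $r\ge1/w$ the content satisfies
$$\mathcal H\asymp\min_{r\le\Delta\le1}N(\Delta)g(\Delta).\tag{9}$$
Write $K=1/r$, $X=n_1$, $Y=KX$ and $P_j=n_1\cdots n_j$, with $P_0=1$. Then $\ell_i=n_i/Y$, and we may assume $\ell_i\le1$. The $i$-th factor of $g$ grows linearly while $\Delta Y$ runs from $n_i$ to $n_i^2$. Taking $\Delta=1$ in (9) gives
$$\mathcal H\lesssim P_d\qquad\text{and}\qquad\mathcal H\lesssim P_{d-1}\sqrt Y.\tag{10}$$

**All windows, upper bound on $Q$.** Let $Z=Y^2/\mathcal H$. For $j\ge2$ we have $g(\ell_j)\le P_{j-2}n_j/n_{j-1}$. So (9) gives $n_{j-1}n_j\lesssim ZP_{j-2}$, that is,
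$$ZP_j\lesssim(ZP_{j-2})^2 .$$
With $k=\lfloor d/2\rfloor$, this yields $ZP_{2k}\lesssim Z^{2^k}$. By (10), $Y^2\lesssim Z^{2^k}$ for even $d$, and $Y^{3/2}\lesssim Z^{2^k}$ for odd $d$. In both cases $\mathcal H\lesssim Y^{2-2/A}$. Taking $\Delta=r$ also gives $\mathcal H\lesssim K^2$. Hence
$$\frac{\mathcal H}X\lesssim\min\Big\{\frac{K^2}X,\ K^{2-2/A}X^{1-2/A}\Big\}\le K^{2-1/(A-1)} .$$
The last step uses $A\ge2$ and the fact that the two terms agree at $X=K^{1/(A-1)}$.

**All windows, lower bound on $Q$.** Take this value of $X$, so that $Y=X^A$. Use the shape with two copies of each of $X,X^2,X^4,\dots,X^{2^{k-1}}$. If $d$ is odd, insert $\sqrt Y\ge X$ as well.

The paired entries contribute $\min(\Delta Y,X^{2^k})^2/X^2$ to $g(\Delta)$. This equals $(\Delta K)^2$ on $[r,1]$ for even $d$, and on $[r,Y^{-1/4}]$ for odd $d$. In the remaining range the extra factor is $\Delta\sqrt Y$, so $g(\Delta)=\Delta K^2\ge(\Delta K)^2$. By (9), $\mathcal H\gtrsim K^2$.

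Thus $Q(r)\asymp K^{2-1/(A-1)}$. Solving $Q(r)\asymp\epsilon wr$ gives $r_*^2\asymp(\epsilon w)^{-\alpha_d}$.

**The menu, upper bound on $Q$.** Let $Z=pY/\mathcal H$. From $g(\ell_j)\le P_{j-1}$ and (9) we get $ZP_j\lesssim(ZP_{j-1})^2$. Hence $ZP_{d-1}\lesssim(ZX)^{2^{d-2}}$, and (10) gives $p\sqrt Y\lesssim(ZX)^{2^{d-2}}$. Together with $\mathcal H\lesssim pK$, this yields
$$\frac{\mathcal H}X\lesssim\min\Big\{\frac{pK}X,\ pKX\,(p^2KX)^{-2^{1-d}}\Big\}\le\frac{pK}{X_0},\qquad X_0=(p^2K)^{1/(2^d-1)} .$$

**The menu, lower bound on $Q$.** Suppose $K\ge p^2$ and take $X=X_0\le K$. Use the entries $X,X^2,X^4,\dots,X^{2^{d-2}}$ and $\sqrt Y$. On $[r,1]$,
$$g(\Delta)=\frac{\min(\Delta Y,p\sqrt Y)}X\,\max(1,\Delta\sqrt Y).$$
Since $p\le\sqrt Y$, there are three ranges.

- For $\Delta\le1/\sqrt Y$, we have $Ng=pK$.
- For $1/\sqrt Y\le\Delta\le p/\sqrt Y$, we have $Ng=K\sqrt Y\min(p\Delta,1)\ge pK$.
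- For $\Delta\ge p/\sqrt Y$, we have $g=p\Delta K$ and $N\ge1/\Delta$.

So $\mathcal H\gtrsim pK$ and $Q(r)\asymp pK/X_0$.

The equation $Q(r)\asymp\epsilon wr$ now reads
$$K^{2-1/(2^d-1)}\,p^{1-2/(2^d-1)}\asymp\epsilon w .$$
With equality, its solution has $K^2p\ge\epsilon w\ge p^5$, so it lies in the range $K\ge p^2$. Thus $r_*^2\asymp K^{-2}$ is the stated rate. Theorems 4.1 and 5.3 complete both proofs. ∎
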